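# Support Changes in Dual Coordinate Descent for Sparse PCA: Exponential in the Worst Case, Polynomial after Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often the dual randomized coordinate descent method of Beck and Teboulle changes its set of selected variables on a sparse PCA problem. In the worst case the number of changes is exponential, and finding a point at which the method rests is PLS-hard. After a small Gaussian perturbation of an arbitrary data matrix the number of changes is polynomial. Both bounds on the number of changes also hold for the truncated power method. The same analysis yields a method that computes an exact dual-stationary point in smoothed polynomial time, for all dimensions and sparsity levels. No sparse signal is assumed to be present in the data.

## 1 Introduction

Our subject is the sparse principal component analysis (PCA) problem

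$$\max\{\|\mathbf{Ax}\|^2:\ \|\mathbf x\|\le1,\ \|\mathbf x\|_0\le s\},\tag{1.1}$$

where $\mathbf A\in\mathbb R^{n\times d}$ has nonzero rows and $1\le s<d$. Beck and Teboulle [3] approach it through its Toland dual,

$$\max_{\mathbf y\in\mathbb R^n}\Big\{q(\mathbf y)\equiv\|T_s(\mathbf A^T\mathbf y)\|-\tfrac12\|\mathbf y\|^2\Big\},\tag{1.2}$$

in which $T_s$ retains the $s$ entries of largest magnitude, with ties broken by index. Their dual randomized coordinate descent (RCD) method repeatedly maximizes $q$ along a random coordinate. They prove that the accumulation points of the primal sequence are almost surely *dual-stationary*, a condition stronger than criticality.

Every $\mathbf y$ selects a set $S(\mathbf y)$ of $s$ variables, namely the indices retained by $T_s$. We say that a sequence $\{\mathbf y^k\}$ makes a **switch** whenever $S(\mathbf y^{k+1})\ne S(\mathbf y^k)$. Between switches the method merely performs ordinary PCA on $s$ columns, so the switches account for all of its combinatorial work. This suggests two questions.

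(A) How many switches can the method make?

(B) Can a point at which it rests be computed exactly in polynomially many steps?

We know of no earlier answer to either question, even for the widely used truncated power method [9, 16] (see also [7]). Its recovery guarantees [8, 16] assume that the data contain a sparse leading direction. General methods for directional stationarity in difference-of-convex programming [3, 13] reach such points only in the limit. Finite methods that solve an eigenvalue problem on each visited support are given in [4], but the only iteration bound we know for them is the number of supports. Enumeration is polynomial when the rank of $\mathbf A$ is fixed [2].

We first show that both methods can make exponentially many switches, and that the problem in (B) is PLS-hard (Theorems 3.2 and 3.3). We then turn to the smoothed model of Spielman and Teng [15], in which Gaussian noise of standard deviation $\sigma$ is added to an arbitrary matrix with entries in $[-1,1]$. When $n\gtrsim s\log(ed/s)$ and $d\gtrsim s$, the truncated power method makes $O(ns^2/\sigma^4)$ switches, and dual RCD makes $O(n^2s^2/\sigma^4)$ (Theorem 5.1). A polynomial bound of much higher degree holds for all $n\ge10$ and all $s<d$. The answer to (B) is positive in this model with no restriction on the dimensions (Corollary 5.1).

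The closest analogue is the smoothed analysis of the $k$-means method [1]. Our proof rests on a separation property of (1.2): although $q$ may have exponentially many smooth pieces, nearly stationary points of two different pieces never lie close to a common coordinate line.

For dual RCD and the truncated power method we bound the number of switches, but not the time of the last one. For the finite method we work in exact arithmetic, with eigenvector computations and roots of quartics as basic steps.

**Paper Layout.** Section 2 describes the dual objective and the three methods. The worst-case constructions are in Section 3. Section 4 introduces the separation property and derives bounds from it, and Section 5 establishes the property for perturbed data.

**Notation.** The rows of $\mathbf A$ are $\mathbf a_i^T$ and its columns are $\mathbf c_j$. A *support* is a set $S\subseteq[d]$ with $|S|=s$, and $\mathbf A_S$ is the corresponding column submatrix. Unmarked norms are Euclidean or spectral, and $t_+=\max\{t,0\}$. We write
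$$L=\max_S\|\mathbf A_S\|,\qquad \nu=\min_i\|\mathbf a_i\|_\infty>0.$$
Thus $L^2$ is the optimal value of (1.1). The data need not be centered.

## 2 The Dual Problem and Three Methods

### 2.1 Smooth Pieces and Optimality Conditions

We have $q=\max_Sq_S$, where $q_S(\mathbf y)=\|\mathbf A_S^T\mathbf y\|-\frac12\|\mathbf y\|^2$, and the maximum is attained at $S(\mathbf y)$. If $\mathbf A_S^T\mathbf y\neq\mathbf 0$, let $\mathbf x_S(\mathbf y)\in\mathbb R^d$ be the vector $\mathbf A_S^T\mathbf y/\|\mathbf A_S^T\mathbf y\|$ padded with zeros. Then $\nabla q_S(\mathbf y)=\mathbf A\mathbf x_S(\mathbf y)-\mathbf y$.

**Lemma 2.1.** *If $\mathbf A_S^T\mathbf y\ne\mathbf 0$, then*
$$q_S(\mathbf y+\mathbf h)\ge q_S(\mathbf y)+\langle\nabla q_S(\mathbf y),\mathbf h\rangle-\tfrac12\|\mathbf h\|^2\quad\text{for all }\mathbf h,\tag{2.1}$$
$$q_S(\mathbf y)+\tfrac12\|\nabla q_S(\mathbf y)\|^2=\tfrac12\|\mathbf A\mathbf x_S(\mathbf y)\|^2\le\tfrac12\|\mathbf A_S\|^2.\tag{2.2}$$

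*Proof.* The right side of (2.1) equals $\langle\mathbf A\mathbf x_S(\mathbf y),\mathbf y+\mathbf h\rangle-\frac12\|\mathbf y+\mathbf h\|^2$, so (2.1) follows from the Cauchy–Schwarz inequality. Maximizing these two equal expressions over $\mathbf h$ gives (2.2). □

Let $X(\mathbf y)$ be the set of maximizers of $\langle\mathbf{Ax},\mathbf y\rangle$ over the convex hull of the feasible set of (1.1). Following [3], $\mathbf y$ is *stationary* if $\mathbf AX(\mathbf y)=\{\mathbf y\}$, and the elements of $X(\mathbf y)$ are then *dual-stationary*. The resting points of dual RCD satisfy a stronger condition.

**Definition 2.1 (coordinatewise maximum).** A vector $\mathbf y$ is a **coordinatewise maximum** if $q(\mathbf y+t\mathbf e_i)\le q(\mathbf y)$ for all $i$ and all $t\in\mathbb R$.

**Lemma 2.2.** *If $\mathbf y$ maximizes $q$ on $\mathbf y+\mathbb R\mathbf e_i$, then $y_i=\langle\mathbf a_i,\mathbf x\rangle$ for every $\mathbf x\in X(\mathbf y)$. In particular $|y_i|\le\|\mathbf a_i\|$, and coordinatewise maxima are stationary.*

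*Proof.* For $\mathbf x\in X(\mathbf y)$ and all $t$, we have $q(\mathbf y+t\mathbf e_i)\ge q(\mathbf y)+t(\langle\mathbf a_i,\mathbf x\rangle-y_i)-t^2/2$. □

### 2.2 The Methods

> **Dual RCD Method [3]**
>
> **Initialization.** $\mathbf y^0=\mathbf 0$.
>
> **General Step.** Draw $i_k$ uniformly, and let $\mathbf y^{k+1}$ maximize $q$ on $\mathbf y^k+\mathbb R\mathbf e_{i_k}$.

> **Truncated Power Method [9, 16]**
>
> **Initialization.** Any feasible $\mathbf x^0$ with $\|\mathbf A\mathbf x^0\|\ge\nu$.
>
> **General Step.** Set $\mathbf y^k=\mathbf A\mathbf x^k$ and $\mathbf x^{k+1}=T_s(\mathbf A^T\mathbf y^k)/\|T_s(\mathbf A^T\mathbf y^k)\|$.

The condition on $\mathbf x^0$ is mild: the coordinate vector of a longest column satisfies it. The third method is a finite version of the first. As in [4], it solves each restricted PCA problem exactly.

> **Dual Support Ascent Method**
>
> **Initialization.** Any support $S^0$ with $\|\mathbf A_{S^0}\|\ge\nu$.
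>
> **General Step.**
>
> (a) Let $\mathbf x^k$ be a unit leading right singular vector of $\mathbf A_{S^k}$, padded with zeros, and set $\mathbf y^k=\mathbf A\mathbf x^k$.
>
> (b) Maximize $q$ on each coordinate line through $\mathbf y^k$. Stop if none gives an improvement.
>
> (c) Otherwise, take any improving point $\tilde{\mathbf y}^k$ on these lines and set $S^{k+1}=S(\tilde{\mathbf y}^k)$.
>
> **Output.** The coordinatewise maximum $\mathbf y^k$ and the dual-stationary point $\mathbf x_{S(\mathbf y^k)}(\mathbf y^k)$.

Step (b) can be carried out exactly. The set $S(\mathbf y)$ is determined by the signs of the linear forms $\langle\mathbf c_j\pm\mathbf c_l,\mathbf y\rangle$, so a line splits into $O(d^2)$ intervals on which it is constant. On each interval the critical points solve a polynomial equation of degree at most four [3, Section 6.1].

## 3 The Worst Case

### 3.1 Embedding a Piecewise Quadratic Function

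Both constructions start from a function of the form
$$\psi(\mathbf w)=\sum_{j=1}^s(b_j+\langle\mathbf g_j,\mathbf w\rangle)_+-\tfrac12\|\mathbf w\|^2,\qquad\mathbf w\in\mathbb R^{n-1}.\tag{3.1}$$
Put $\bar{\mathbf g}=\frac12\sum_j\mathbf g_j$. For small $\delta>0$, let $\mathbf A$ have rows indexed by $0,\dots,n-1$ and the $d=2s$ columns
$$\mathbf c_{j,\pm}=\frac1{\sqrt s}\Big(1\pm\frac{s\delta^2}{2}b_j,\ \ \delta\big(\bar{\mathbf g}\pm\tfrac s2\mathbf g_j\big)\Big).\tag{3.2}$$
In this section $O(\cdot)$ refers to $\delta\to0$. The implied constants are polynomial in $n$, $s$, the magnitudes of the $b_j$ and $\mathbf g_j$, and the constants in the hypotheses.

**Lemma 3.1.** *Let $\mathbf y=(y_0,\delta\mathbf w)$ with $y_0=1+O(\delta)$ and $\mathbf w=O(1)$. Put $\varphi_j=b_j+\langle\mathbf g_j,\mathbf w\rangle$.*

*(a) $q(\mathbf y)=y_0-\frac12y_0^2+\delta^2\big(\psi(\mathbf w)-\frac12\sum_jb_j\big)+O(\delta^3)$.*

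*(b) If $\varphi_j$ is bounded away from zero, then $S(\mathbf y)$ contains $(j,\operatorname{sign}\varphi_j)$ and not the opposite index.*

*(c) If every $\varphi_j$ is bounded away from zero, then*
$$\mathbf A\mathbf x_{S(\mathbf y)}(\mathbf y)=\Big(1+O(\delta^2),\ \delta\Big[\sum_{\varphi_j>0}\mathbf g_j+O(\delta^2)\Big]\Big).$$

*These statements remain true if each entry of $\mathbf A$ is changed by at most $\delta^4$.*

*Proof.* With or without that change, $\sqrt s\langle\mathbf c_{j,\pm},\mathbf y\rangle=y_0+\delta^2\ell_{j,\pm}$, where
$$\ell_{j,\pm}=\langle\bar{\mathbf g},\mathbf w\rangle\pm\tfrac s2\varphi_j+O(\delta).$$
The inner products are positive, so $T_s$ retains the $s$ largest $\ell_{j,\pm}$. Up to $O(\delta)$, the $s$ pairs are symmetric about a common center, which gives (b). The mean of the retained values is
$$\bar\ell=\langle\bar{\mathbf g},\mathbf w\rangle+\tfrac12\sum_j|\varphi_j|+O(\delta)=\sum_j(\varphi_j)_+-\tfrac12\sum_jb_j+O(\delta).$$
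Since $\|T_s(\mathbf A^T\mathbf y)\|=y_0+\delta^2\bar\ell+O(\delta^4)$, we obtain (a). The nonzero entries of $\mathbf x_{S(\mathbf y)}(\mathbf y)$ equal $s^{-1/2}+O(\delta^2)$, and summing the columns identified in (b) gives (c). □

### 3.2 Dual RCD

An exact line search can jump between distant peaks. We use this to simulate local search for the maximum cut problem, where a *flip* moves one vertex across the cut.

**Theorem 3.1 ([14]; [11] and [10, Lemma 5]).** *Consider graphs with nonnegative integer edge weights.*

*(a) Finding a cut whose weight no flip increases is PLS-complete.*

*(b) For every $M$ there are a graph of size polynomial in $M$ and an initial cut such that every improving flip sequence from it to a local optimum has length at least $2^M$. In this graph, every flip changes the weight of every cut.*

**Theorem 3.2.** *(a) Given a rational $\mathbf A$ and $s$, finding the set $S(\mathbf y)$ of some coordinatewise maximum $\mathbf y$ is PLS-hard.*

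*(b) For every $M$ there is an instance with $n,d$ polynomial in $M$ on which dual RCD makes at least $2^M$ switches with probability at least $1/n$.*

*Proof.* Take a graph on $n-1$ vertices. Encode cuts by $\boldsymbol\omega\in\{0,1\}^{n-1}$, with $\mathbf 0$ representing the initial cut. The indicator that an edge is cut is a sum of two conjunctions of two literals. Represent literals by $w_i$ or $1-w_i$, and the conjunction of literals $\alpha,\beta$ by $(2\alpha+2\beta-3)_+$. This extends the cut weight to a function $\Gamma$ on $\mathbb R^{n-1}$.

Let $\Lambda\ge1$ be an integer Lipschitz constant of $\Gamma$ for the $\ell_\infty$-norm. Put $\eta=1/(20\Lambda^2)$ and $\rho=3\eta\Lambda\le0.15$. Apply (3.2) to
$$\psi(\mathbf w)=\sum_i(w_i-\tfrac12)_++\eta\Gamma(\mathbf w)-\tfrac12\|\mathbf w\|^2=\eta\Gamma(\mathbf w)-\tfrac12\sum_i\operatorname{dist}(w_i,\{0,1\})^2.$$

Write $\mathbf y=(y_0,\delta\mathbf w)$. By Lemma 2.2, $\mathbf w=O(1)$ at every iterate and every coordinatewise maximum. For bounded $y_0$ and $\mathbf w$ we have $q(\mathbf y)=|y_0|-\frac12y_0^2+O(\delta^2)$, so maximization over $y_0$ gives $|y_0|=1+O(\delta)$. Since $q$ and $S(\cdot)$ are even, we identify $\mathbf y$ with $-\mathbf y$ and take $y_0=1+O(\delta)$.

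Suppose $\mathbf y$ is optimal along a coordinate $i\ge1$, and let $\omega_i$ be the bit nearest to $w_i$. By Lemma 3.1(a), for small $\delta$, replacing $w_i$ by $0$ or $1$ increases $\psi$ by at most $\eta^2\Lambda^2$. This has two consequences.

1. Replacing $w_i$ by $\omega_i$ shows that $D=|w_i-\omega_i|$ satisfies $D^2/2\le\eta\Lambda D+\eta^2\Lambda^2$. Hence $D\le\rho$.
2. Suppose also that $\|\mathbf w-\boldsymbol\omega\|_\infty\le\rho$. Replacing $w_i$ by $1-\omega_i$ shows that flipping $\omega_i$ increases $\Gamma(\boldsymbol\omega)$ by at most $\eta\Lambda^2+2\Lambda\rho<1$. By integrality, it does not increase it.

A coordinatewise maximum therefore rounds to a locally optimal cut. By Lemma 3.1(b), applied to the terms $(w_i-\frac12)_+$, this cut can be read from $S(\mathbf y)$. A rational $\delta$ of polynomial bit length suffices, and multiplying $\mathbf A$ by $\sqrt s$ makes it rational while only rescaling $\mathbf y$. This proves (a).

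For (b), use the graph of Theorem 3.1(b). With probability $1/n$ the first coordinate drawn is $0$, which gives $y_0=1+O(\delta)$ and $\mathbf w=\mathbf 0$. By 1 and 2, each later step in a coordinate $i\ge1$ preserves the bound $\|\mathbf w-\boldsymbol\omega\|_\infty\le\rho$, and flips $\omega_i$ exactly when that improves the cut.

A step in coordinate $0$ could reverse the sign of $y_0$, which amounts to replacing $\mathbf w$ by $-\mathbf w$. If $\boldsymbol\omega=\mathbf 0$, this preserves both $\boldsymbol\omega$ and the bound. Otherwise
$$\psi(\mathbf w)-\psi(-\mathbf w)\ge\tfrac12\big((1-\rho)^2-\rho^2\big)-2\eta\Lambda(1+\rho)>0.2,$$
and Lemma 3.1(a) excludes the reversal.

Almost surely every coordinate is drawn infinitely often. Hence $\boldsymbol\omega$ follows an improving sequence to a local optimum, and each of its at least $2^M$ flips is a switch. □

### 3.3 The Truncated Power Method

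On the matrices (3.2), the truncated power method acts as a synchronous threshold network. Symmetric networks with exponentially long transients are classical [6]. Here the weight matrix must also be positive semidefinite, which we arrange by placing the units on geometrically increasing scales.

**Theorem 3.3.** *For every $M\ge1$ there are an instance with $s=3M$, $d=6M$, $n=3M+1$ and a starting point from which the truncated power method makes at least $2^M$ switches.*

*Proof.* Let $\boldsymbol\xi=(p_1,v_1,u_1,\dots,p_M,v_M,u_M)$ and $P_i=\sum_{j>i}p_j$. Put $W_i=100^{3i-2}$, $V_i=100^{3i-1}$ and $U_i=100^{3i}$. Define $\mathbf b$ and a symmetric matrix $\mathbf Q$ by
$$\begin{aligned}\langle\mathbf b,\boldsymbol\xi\rangle+\tfrac12\boldsymbol\xi^T\mathbf Q\boldsymbol\xi=\sum_{i=1}^M\Big[&W_ip_i(\tfrac12p_i+4u_i-4v_i-2)+V_iv_i(\tfrac12v_i+4u_i-4P_i-2)\\&+U_iu_i(\tfrac12u_i-4P_i)+\frac{u_i}M\Big(\sum_{j<i}(v_j-p_j)-i+\tfrac32\Big)\Big].\end{aligned}$$
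Then $Q_{aa}=100^a$ and $|Q_{ab}|\le4\cdot100^{\min\{a,b\}}$ for $a\ne b$. After symmetric scaling to unit diagonal, the absolute off-diagonal row sums are below $8/9$. Thus $\mathbf Q$ is positive definite.

Consider the iteration on $\{0,1\}^{3M}$ that sets $\xi_a^+=1$ exactly when $(\mathbf b+\mathbf Q\boldsymbol\xi)_a>0$. The components of $\mathbf b+\mathbf Q\boldsymbol\xi$ belonging to $p_i,v_i,u_i$ are
$$W_i(p_i+4u_i-4v_i-2),\qquad V_i(v_i+4u_i-4P_i-2),\qquad U_i(u_i-4P_i),$$
up to errors of at most $W_i/10$, $V_i/10$ and $U_i/10$. If $u_i=v_i=p_i=P_i=0$, the third component is exactly $\frac1M\big(\sum_{j<i}(v_j-p_j)-i+\frac32\big)$. This gives the following rules, each with a margin of at least $1/(2M)$.

- $p_i^+=1$ if and only if $u_i=1$ and $v_i=0$.
- $v_i^+=1$ if and only if $u_i=1$ and $P_i=0$.
- If $P_i\ge1$, then $u_i^+=0$. If $P_i=0$ and $u_i=1$, then $u_i^+=1$.
- If $u_i=v_i=p_i=P_i=0$, then $u_i^+=1$ if and only if $v_j=1$ and $p_j=0$ for all $j<i$.

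Suppose that $\mathbf p=\mathbf 0$ and that $\mathbf u=\mathbf v$ lists the binary digits of an integer $c<2^M-1$. Let $i$ be the position of its lowest zero digit. The next three steps make exactly these changes:

1. $u_i$ becomes $1$.
2. $v_i$ and $p_i$ become $1$.
3. $p_i$ and all $u_j,v_j$ with $j<i$ become $0$.

The result represents $c+1$. Starting from $\boldsymbol\xi^0=\mathbf 0$, the state therefore changes in each of the first $3(2^M-1)$ steps.

Let the $\mathbf g_j$ be the columns of $\mathbf Q^{1/2}$ and form (3.2). Let $\mathbf x^0$ equal $s^{-1/2}$ on the indices $(j,-)$ and zero elsewhere, so that $\mathbf y^0=(1+O(\delta^2),\mathbf 0)$. By induction with Lemma 3.1(b,c),
$$\mathbf y^k=\Big(1+O(\delta^2),\ \delta\Big[\sum_j\xi_j^k\mathbf g_j+O(\delta^2)\Big]\Big),$$
and $S(\mathbf y^k)$ encodes $\boldsymbol\xi^{k+1}$. The errors do not accumulate, because the constants in Lemma 3.1(c) are uniform. There are at least $3(2^M-1)-1\ge2^M$ switches. □

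**Remark 3.1.** In this proof $\delta=2^{-CM}$ suffices for an absolute constant $C$. Add Gaussian noise of standard deviation $\sigma=\delta^5$. By Chebyshev's inequality, no entry moves by more than $\delta^4$ with probability at least $1-nd\delta^2$, and the proof then still applies. So $\sigma^{-1/(5C)}$ switches occur with $n,d=O(\log(1/\sigma))$. The dependence on $1/\sigma$ in Corollary 5.1 therefore cannot be made polylogarithmic.

## 4 Separation and the Number of Switches

**Definition 4.1 (separation).** A pair $(\mathbf y,S)$ is **$\varepsilon$-stationary** if
$$\|\nabla q_S(\mathbf y)\|\le\varepsilon,\qquad q_S(\mathbf y)\ge q(\mathbf y)-\varepsilon^2,\qquad q_S(\mathbf y)\ge\nu^2/2.$$
The matrix $\mathbf A$ is **$\varepsilon$-separated** if $S=S'$ whenever $(\mathbf y,S)$ and $(\mathbf y',S')$ are $\varepsilon$-stationary and $\|\mathbf y'-\mathbf y-t\mathbf e_i\|\le\varepsilon$ for some $i$ and $t$.

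The step $t$ is unrestricted, so the long jumps of Section 3.2 are covered.

**Theorem 4.1.** *Suppose that $\mathbf A$ is $\varepsilon$-separated.*

*(a) The expected number of switches of dual RCD is at most $1+2nL^2/\varepsilon^2$.*

*(b) The truncated power method makes at most $2L^2/\varepsilon^2$ switches.*

*(c) Dual support ascent stops after at most $1+L^2/\varepsilon^2$ iterations.*

*Proof.* In (a) and (b), put $\mathbf r^k=\nabla q_{S(\mathbf y^k)}(\mathbf y^k)$. By (2.2), $q\le L^2/2$.

(a) For $k\ge1$ we have $q(\mathbf y^k)\ge q(\mathbf y^1)=\frac12\|T_s(\mathbf a_{i_0})\|^2\ge\nu^2/2$. By (2.1), step $k$ gains at least $(r^k_{i_k})^2/2$, whose conditional expectation is $\|\mathbf r^k\|^2/(2n)$. Hence $\mathbb E\sum_{k\ge1}\|\mathbf r^k\|^2\le nL^2$. By separation, a switch at step $k\ge1$ requires $\|\mathbf r^k\|>\varepsilon$ or $\|\mathbf r^{k+1}\|>\varepsilon$. So there are at most $2\sum_{k\ge1}\|\mathbf r^k\|^2/\varepsilon^2$ such switches.

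(b) Here $\mathbf y^{k+1}=\mathbf y^k+\mathbf r^k$ and $q(\mathbf y^0)\ge\frac12\|\mathbf A\mathbf x^0\|^2\ge\nu^2/2$. By (2.1), the values $q(\mathbf y^k)$ are nondecreasing and $\sum_k\|\mathbf r^k\|^2\le L^2$. Apply separation with $t=0$ and count as in (a).

(c) We have $\nabla q_{S^k}(\mathbf y^k)=\mathbf 0$ and $q_{S^k}(\mathbf y^k)=\frac12\|\mathbf A_{S^k}\|^2$. In a nonterminal iteration, the gain $\Delta=\frac12\|\mathbf A_{S^{k+1}}\|^2-\frac12\|\mathbf A_{S^k}\|^2$ satisfies, by (2.2),
$$\Delta\ge\big[q(\mathbf y^k)-q_{S^k}(\mathbf y^k)\big]+\big[q(\tilde{\mathbf y}^k)-q(\mathbf y^k)\big]+\tfrac12\|\nabla q_{S^{k+1}}(\tilde{\mathbf y}^k)\|^2.\tag{4.1}$$
All three terms are nonnegative and the second is positive, so no support is repeated. If $\Delta\le\varepsilon^2/2$, then $(\mathbf y^k,S^k)$ and $(\tilde{\mathbf y}^k,S^{k+1})$ are $\varepsilon$-stationary, contrary to separation. Thus $\|\mathbf A_{S^k}\|^2$ grows by more than $\varepsilon^2$ in each such iteration. □

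To verify separation we will need the following properties.

**Lemma 4.1.** *If $(\mathbf y,S)$ is $\varepsilon$-stationary, then $\nu-\varepsilon\le\|\mathbf y\|\le2L$ and $\nu^2/2\le\|\mathbf A_S^T\mathbf y\|\le2L^2$. Moreover,*
$$|\langle\mathbf c_l,\mathbf y\rangle|\le|\langle\mathbf c_j,\mathbf y\rangle|+2L\varepsilon\qquad\text{for all }j\in S,\ l\notin S.\tag{4.2}$$

*Proof.* By (2.2), $\|\mathbf A\mathbf x_S(\mathbf y)\|\ge\nu$, so $\|\mathbf y\|\ge\nu-\varepsilon$. The other three bounds follow from $\frac12\nu^2+\frac12\|\mathbf y\|^2\le\|\mathbf A_S^T\mathbf y\|\le L\|\mathbf y\|$. For $S'=(S\setminus\{j\})\cup\{l\}$,
$$\langle\mathbf c_l,\mathbf y\rangle^2-\langle\mathbf c_j,\mathbf y\rangle^2=\big(q_{S'}(\mathbf y)-q_S(\mathbf y)\big)\big(\|\mathbf A_{S'}^T\mathbf y\|+\|\mathbf A_S^T\mathbf y\|\big)\le4L^2\varepsilon^2,$$
which implies (4.2). □

## 5 Perturbed Data

**Assumption 1.** *$\mathbf A=\bar{\mathbf A}+\sigma\mathbf G$, where $\bar{\mathbf A}\in[-1,1]^{n\times d}$ is fixed, $\sigma\in(0,1]$, and $\mathbf G$ has independent standard normal entries.*

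Separation is a property of the matrix alone. The starting points $\mathbf x^0$ and $S^0$ may therefore be chosen with knowledge of $\mathbf G$.

### 5.1 The Case $n\gtrsim s\log(ed/s)$

We use the following bounds [5, Theorem II.13]. For a $p\times k$ standard Gaussian matrix with $p\ge k$, the smallest singular value is at least $\sqrt p-\sqrt k-\gamma$, and the largest is at most $\sqrt p+\sqrt k+\gamma$. Each bound fails with probability at most $e^{-\gamma^2/2}$.

Now let a $p\times k$ matrix $\mathbf H$, with $p\ge2k$, have independent normal entries of variance $\sigma^2$ and arbitrary means. Projecting onto a $(p-k)$-dimensional subspace orthogonal to the range of $\mathbb E\mathbf H$ gives
$$\mathbb P\Big(\min_{\|\mathbf h\|=1}\|\mathbf{Hh}\|<\sigma\big(\sqrt{p-k}-\sqrt k-\gamma\big)\Big)\le e^{-\gamma^2/2}.\tag{5.1}$$

**Theorem 5.1.** *There are absolute constants $C,c>0$ such that the following holds. Suppose that Assumption 1 holds, $n\ge Cs\log(ed/s)$ and $d\ge Cs$. Then, with probability at least $1-3e^{-c\min\{n,d\}}$, we have $L\le3\sqrt{ns}$ and $\mathbf A$ is $\varepsilon$-separated for $\varepsilon=\sigma^2\sqrt n/(50L)$. On this event the bound in Theorem 4.1(a) is $O(n^2s^2/\sigma^4)$, and those in (b) and (c) are $O(ns^2/\sigma^4)$.*

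*Proof.* For large $C$, the following three properties hold with the stated probability.

(i) $L\le3\sqrt{ns}$.

(ii) For every $2s$-sparse $\mathbf h$ and every $i$, the distance from $\mathbf{Ah}$ to $\mathbb R\mathbf e_i$ is at least $\frac12\sigma\sqrt n\|\mathbf h\|$.

(iii) For every $S$ and every $\mathbf w$ in the range of $\mathbf A_S$, we have $\max_{l\notin S}|\langle\mathbf c_l,\mathbf w\rangle|\ge\frac12\sigma\|\mathbf w\|$.

For (i), use $\|\bar{\mathbf A}_S\|\le\sqrt{ns}$ and bound $\|\mathbf G_S\|$ with $\gamma=\sqrt n/4$ for each of the at most $(ed/s)^s$ supports. For (ii), apply (5.1) with the same $\gamma$ to the at most $n(ed/s)^{2s}$ submatrices of size $(n-1)\times2s$. For (iii), condition on $\mathbf A_S$, let $\mathbf U$ be an orthonormal basis of its range, and apply (5.1) to $\mathbf A_{[d]\setminus S}^T\mathbf U$ with $\gamma=\sqrt d/4$. This gives $\|\mathbf A_{[d]\setminus S}^T\mathbf w\|\ge\frac12\sigma\sqrt d\|\mathbf w\|$, and we take a union bound over $S$.

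Let $(\mathbf y,S)$ be $\varepsilon$-stationary, and put $\mathbf x=\mathbf x_S(\mathbf y)$ and $\mathbf w=\mathbf{Ax}$. Then $\|\mathbf w-\mathbf y\|\le\varepsilon$, and $\|\mathbf w\|\ge\sigma\sqrt n/2$ by (ii). Every column has norm at most $L$, so (iii) and (4.2) give
$$|\langle\mathbf c_j,\mathbf y\rangle|\ge\tfrac12\sigma\|\mathbf w\|-3L\varepsilon\ge\tfrac14\sigma\|\mathbf w\|\qquad(j\in S).$$
Since $\|\mathbf A_S^T\mathbf y\|=\langle\mathbf w,\mathbf y\rangle\le2L\|\mathbf w\|$, it follows that $|x_j|\ge\sigma/(8L)$ for all $j\in S$.

Suppose a second pair $(\mathbf y',S')$ with $S'\ne S$ violates separation, and put $\mathbf x'=\mathbf x_{S'}(\mathbf y')$. Then $\|\mathbf x'-\mathbf x\|\ge\sigma/(8L)$, while $\mathbf A(\mathbf x'-\mathbf x)$ is within $3\varepsilon$ of some $t\mathbf e_i$. By (ii), $3\varepsilon\ge\sigma^2\sqrt n/(16L)$, which is false. □

### 5.2 The General Case

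Both steps of this proof can fail outside its range. Property (ii) is impossible when $n\le2s$, and (iii) is impossible when $\operatorname{rank}\mathbf A_S>d-s$. We replace (iii) by a statement about approximate eigenvectors, and (ii) by a direct count of pairs of nearly stationary points. We do not try to optimize the exponents.

Assumption 1 is in force. In Lemmas 5.1 and 5.2 and Theorem 5.2 we take
$$n\ge10,\qquad N\ge10nd/\sigma,$$
and we write $m=\min\{n,d-s\}$. Two standard facts are used repeatedly:

- A normal vector in $\mathbb R^k$ with covariance $\sigma^2\mathbf I$ lies in a given ball of radius $a$ with probability at most $(a/\sigma)^k$.
- A subset of a ball of radius $R$ in $\mathbb R^k$ has an $a$-net of size at most $(1+2R/a)^k$.

For $J\subseteq[d]$, put $\mathbf K_J=\sum_{j\notin J}\mathbf c_j\mathbf c_j^T$. For each such matrix fix an orthonormal eigenbasis, ordered by eigenvalue and depending measurably on that matrix alone. The treatment of eigenvalue clusters in the next proof adapts the interlacing argument of Nguyen, Tao and Vu [12].

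**Lemma 5.1 (approximate eigenvectors).** *Let $\ell=d-s+1$. The probability that $\|\mathbf A\|\le N$ and that there exist a set $J$ of size $\ell$, a unit vector $\mathbf u$ and a number $\lambda\ge N^{-4}/2$ with*
$$\|\mathbf K_J\mathbf u-\lambda\mathbf u\|\le N^{-16},\qquad\max_{j\in J}|\langle\mathbf c_j,\mathbf u\rangle|\le N^{-16}$$
*is at most $2N^{-\ell}$.*

*Proof.* Suppose the event occurs. Let $E$ be the span of the eigenvectors of $\mathbf K_J$ with eigenvalues in $I=[\lambda-N^{-10},\lambda+N^{-10}]$. The component of $\mathbf u$ orthogonal to $E$ has norm at most $N^{-6}$, so $\mathbf u$ is within $2N^{-6}$ of a unit vector in $E$. Put $p=\lfloor\ell/2\rfloor\ge1$.

*Case 1: $\dim E\le p$.* Some point $\hat{\mathbf u}$ of an $N^{-6}$-net of the unit sphere of $E$ satisfies $|\langle\mathbf c_j,\hat{\mathbf u}\rangle|\le4N^{-5}$ for all $j\in J$. Given $J$, the space $E$ is one of at most $n^2$ spans of consecutive eigenvectors. These spans and their nets are independent of the columns in $J$. As $\ell\ge2$, this case has probability at most
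$$d^\ell n^2(3N^6)^{\ell/2}(4N^{-5}/\sigma)^\ell\le\big(4\sqrt3\,ndN^{-2}/\sigma\big)^\ell\le N^{-\ell}.$$

*Case 2: $\dim E\ge p+1$.* Take a unit eigenvector $\mathbf v$ of $\mathbf K_J$ with eigenvalue $\mu\in I$. Since $\sum_{l\notin J}\langle\mathbf c_l,\mathbf v\rangle^2=\mu\ge N^{-4}/4$, some $l\notin J$ has $|\langle\mathbf c_l,\mathbf v\rangle|\ge N^{-2}/(2\sqrt d)$.

By interlacing, $\mathbf K_{J\cup\{l\}}=\mathbf K_J-\mathbf c_l\mathbf c_l^T$ has $p$ consecutive eigenvalues in $I$. Each corresponding eigenpair $(\mu',\mathbf v')$ satisfies
$$(\mu-\mu')\langle\mathbf v,\mathbf v'\rangle=\langle\mathbf c_l,\mathbf v\rangle\langle\mathbf c_l,\mathbf v'\rangle.$$
Hence $|\langle\mathbf c_l,\mathbf v'\rangle|\le4\sqrt dN^{-8}\le\sigma N^{-7}$. For fixed $J$, $l$ and index of the first eigenvalue, these $p$ orthonormal vectors are independent of $\mathbf c_l$. So this case has probability at most $d^{\ell+1}nN^{-7p}\le N^{\ell+1-7p}\le N^{-\ell}$, where we used $\ell\le2p+1$. □

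The next lemma bounds the number of near ties. Estimates of this kind are also used for $k$-means [1].

**Lemma 5.2 (near ties).** *The probability that $\|\mathbf A\|\le N$ and that there exist a unit vector $\mathbf u$, a number $\tau\in[0,N]$ and $2n$ indices $j$ with $\big||\langle\mathbf c_j,\mathbf u\rangle|-\tau\big|\le N^{-5}$ is at most $N^{-n}$.*

*Proof.* Replace $\mathbf u$ by a point of an $N^{-6}$-net of the sphere, and $\tau$ by a point of an $N^{-5}$-net of $[0,N]$. There are at most $(3N^6)^{n+1}$ such pairs, and the deviations become at most $3N^{-5}$. For a fixed pair, the columns meet this bound independently, each with probability at most $6N^{-5}/\sigma$. The total probability is at most
$$(3N^6)^{n+1}(6dN^{-5}/\sigma)^{2n}\le N^{6-2n}\le N^{-n}.\qquad\square$$

We now prove separation by a dimension count. Two points on a coordinate line are described by $n+1$ parameters. Their stationarity on two different supports imposes at least $2(n-2)$ independent conditions on the noise.

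**Theorem 5.2.** *With probability at least $1-6N^{-m}$, we have $\|\mathbf A\|\le N$ and $\mathbf A$ is $N^{-112}$-separated.*

*Proof.* Put $\varepsilon=N^{-112}$. The singular value bound of Section 5.1, with $\gamma=N/2$, gives $\mathbb P(\|\mathbf A\|>N)\le e^{-N^2/8}\le N^{-m}$. Also $\mathbb P(\nu<N^{-2})\le n(N^{-2}/\sigma)^d\le N^{-m}$. Let $\Omega$ be the event that $\|\mathbf A\|\le N$, that $\nu\ge N^{-2}$, and that the events of Lemmas 5.1 and 5.2 do not occur. Then $\mathbb P(\Omega)\ge1-5N^{-m}$. On $\Omega$, Lemma 4.1 gives $N^{-2}/2\le\|\mathbf y\|\le2N$ for every $\varepsilon$-stationary pair.

*Step 1: selected entries are not small.* We claim that on $\Omega$ every $\varepsilon$-stationary pair satisfies
$$|\langle\mathbf c_j,\mathbf y\rangle|\ge N^{-20}\qquad(j\in S).\tag{5.2}$$
Suppose this fails at $j$. Put $J=([d]\setminus S)\cup\{j\}$, $\mathbf u=\mathbf y/\|\mathbf y\|$ and $\lambda=\|\mathbf A_S^T\mathbf y\|\ge N^{-4}/2$. By (4.2), $|\langle\mathbf c_l,\mathbf u\rangle|\le4N^{-18}$ for all $l\in J$. Moreover,
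$$\mathbf K_J\mathbf u-\lambda\mathbf u=\frac{\lambda}{\|\mathbf y\|}\nabla q_S(\mathbf y)-\langle\mathbf c_j,\mathbf u\rangle\mathbf c_j$$
has norm at most $N\varepsilon+4N^{-17}\le N^{-16}$. This is the excluded event of Lemma 5.1.

*Step 2: rounding a violation.* Suppose that $\Omega$ occurs and that $(\mathbf y,S)$ and $(\mathbf y',S')$ violate separation, with coordinate $i$ and step $t$. Then $|t|\le5N$. Round $\mathbf y$ to a point $\hat{\mathbf y}$ of a fixed $\varepsilon$-net of the ball of radius $2N$. Round $t$ to $\hat t\in\varepsilon\mathbb Z\cap[-5N,5N]$, and set $\hat{\mathbf y}'=\hat{\mathbf y}+\hat t\mathbf e_i$. Both $\|\mathbf y-\hat{\mathbf y}\|$ and $\|\mathbf y'-\hat{\mathbf y}'\|$ are at most $3\varepsilon$. The number of possible rounded pairs is at most $n(11N/\varepsilon)(5N/\varepsilon)^n$.

Define $F_S(\mathbf w)=\mathbf A_S\mathbf A_S^T\mathbf w-\|\mathbf A_S^T\mathbf w\|\mathbf w$. We claim that
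$$|S\triangle S(\hat{\mathbf y})|<2n,\qquad\min_{j\in S}|\langle\mathbf c_j,\hat{\mathbf y}\rangle|\ge N^{-21},\qquad\|F_S(\hat{\mathbf y})\|\le N^3\varepsilon,\tag{5.3}$$
and likewise for $(\hat{\mathbf y}',S')$. Rounding changes each inner product with a column by at most $3N\varepsilon$, so the second claim follows from (5.2).

For the first claim, take $j\in S\setminus S(\hat{\mathbf y})$ and $l\in S(\hat{\mathbf y})\setminus S$. Then $|\langle\mathbf c_j,\mathbf y\rangle|\le|\langle\mathbf c_l,\mathbf y\rangle|+6N\varepsilon$, while (4.2) bounds the opposite difference. The two set differences have equal size, so all the magnitudes indexed by $S\triangle S(\hat{\mathbf y})$ are within $12N\varepsilon$ of one another. After division by $\|\mathbf y\|$ they are within $N^{-5}$. By the definition of $\Omega$, there are fewer than $2n$ of them.

For the third claim, $F_S(\mathbf y)=\|\mathbf A_S^T\mathbf y\|\nabla q_S(\mathbf y)$ has norm at most $2N^2\varepsilon$. The map $F_S$ is $7N^2$-Lipschitz on the ball of radius $3N$. Thus $\|F_S(\hat{\mathbf y})\|\le23N^2\varepsilon\le N^3\varepsilon$.

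*Step 3: the probability of a rounded violation.* Fix a rounded pair. Without conditioning on $\Omega$, we bound the probability that (5.3) and its primed version hold for some $S\ne S'$.

Let $W$ be a fixed two-dimensional subspace containing $\hat{\mathbf y}$ and $\hat{\mathbf y}'$. Condition on the projections of all columns onto $W$. This determines their inner products with both points, and hence $S(\hat{\mathbf y})$ and $S(\hat{\mathbf y}')$. At most $d^{4n}$ pairs $(S,S')$ then satisfy the first two conditions in (5.3). The projections $\mathbf c_l^\perp$ onto $W^\perp$ remain independent normal vectors with covariance $\sigma^2\mathbf I_{n-2}$.

Fix such a pair with $S\ne S'$, and choose $j\in S\setminus S'$ and $j'\in S'\setminus S$. The projections of $F_S(\hat{\mathbf y})$ and $F_{S'}(\hat{\mathbf y}')$ onto $W^\perp$ are
$$\sum_{l\in S}\langle\mathbf c_l,\hat{\mathbf y}\rangle\mathbf c_l^\perp\qquad\text{and}\qquad\sum_{l\in S'}\langle\mathbf c_l,\hat{\mathbf y}'\rangle\mathbf c_l^\perp.$$
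Condition also on all columns other than $j$ and $j'$. The first sum now depends only on $\mathbf c_j^\perp$ and the second only on $\mathbf c_{j'}^\perp$, each with a coefficient of magnitude at least $N^{-21}$. The probability that both have norm at most $N^3\varepsilon$ is therefore at most $(N^{24}\varepsilon/\sigma)^{2n-4}\le(N^{25}\varepsilon)^{2n-4}$.

Sum over all choices, using $d\le N/100$ and $n-5\ge n/2$. The probability that $\Omega$ occurs and separation fails is at most
$$n\,\frac{11N}\varepsilon\Big(\frac{5N}\varepsilon\Big)^nd^{4n}(N^{25}\varepsilon)^{2n-4}\le N^{55n}\varepsilon^{n-5}\le N^{-n}\le N^{-m}.\qquad\square$$

We can now answer questions (A) and (B) for perturbed data. Let $Z(\mathbf A)$ be the largest of the three quantities bounded in Theorem 4.1, taken over all admissible starting points and all choices left open by the methods.

**Corollary 5.1.** *Suppose that Assumption 1 holds.*

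*(a) If $n\ge10$ and $\theta\in(0,1)$, then $Z(\mathbf A)\le\big(10nd/(\sigma\theta)\big)^{227}$ with probability at least $1-\theta$.*

*(b) If $\min\{n,d-s\}\ge228$, then $\mathbb EZ(\mathbf A)\le2(10nd/\sigma)^{227}$.*

*(c) For all $n$ and all $1\le s<d$, dual support ascent finds an exact coordinatewise maximum of (1.2), and an exact dual-stationary point of (1.1), in an expected number of iterations bounded by a fixed polynomial in $n$, $d$ and $1/\sigma$.*

*Proof.* Put $N_0=10nd/\sigma$. Since $L\le\|\mathbf A\|$ and $1+2nN^{226}\le N^{227}$, Theorems 4.1 and 5.2 give, for $n\ge10$,
$$\mathbb P\big(Z(\mathbf A)>N^{227}\big)\le6N^{-m}\qquad\text{for all }N\ge N_0.$$
Taking $N=N_0/\theta$ proves (a). If $m\ge228$, then
$$\mathbb EZ(\mathbf A)\le N_0^{227}+\int_{N_0}^\infty6\cdot227\,N^{226-m}\,dN\le2N_0^{227}.$$
This proves (b), and also (c) for $m\ge228$.

In the remaining cases, recall from (4.1) that dual support ascent never repeats a support, whether or not $\mathbf A$ is separated. If $d-s<228$, there are at most $d^{227}$ supports. If $n<228$, every support after the first has the form $S(\mathbf y)$, and is thus determined by the signs of $d(d-1)$ linear forms on $\mathbb R^n$. These forms have at most $\sum_{i\le n}2^i\binom{d(d-1)}i\le(2d^2)^{227}$ sign patterns. □
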